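# STABILITY VIA ONE-DIMENSIONAL DISTRIBUTIONS: A SPANNING TREE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for stochastic programs are easiest to use when they involve only one-dimensional distribution functions. We ask on which sets of scenarios the 1-Wasserstein distance is bounded by a constant times a fixed average of one-dimensional Wasserstein distances. The one-dimensional distributions are those of 1-Lipschitz, possibly nonlinear, functions of the scenario, and the average may involve infinitely many of them. We prove that such a bound exists on a complete separable metric space if and only if every finite subset has a spanning tree whose length is at most a constant times the diameter of the subset. In particular, it exists on every compact Ahlfors regular curve, but not on the four-corner Cantor set.

**Keywords.** Stochastic optimization, stability, empirical estimates, sliced Wasserstein distance, minimum spanning tree.

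**JEL Classification:** C44  **AMS Classification:** 90C15, 49Q22, 30L05

## 1 Introduction

An economic decision usually depends on many random factors, whereas statistical tools are sharpest in dimension one. Let $\xi$ be an $s$-dimensional random vector with distribution function $F$. Let $g_0(x,z)$ be Lipschitz in $z$ for the $\mathcal L_1$ norm, with a constant $L$ independent of $x$. Consider the problem:

Find
$$\varphi(F)=\inf\{\mathsf E_F\, g_0(x,\xi)\mid x\in X\}. \tag{1}$$

In practice $F$ is replaced by an estimate $G$, such as the empirical distribution function $F^N$. Kaňková [13, Proposition 1] passes to the marginals by means of the inequality
$$|\varphi(F)-\varphi(G)|\le L\sum_{i=1}^s\int|F_i(y)-G_i(y)|\,dy. \tag{2}$$
This holds when $F$ and $G$ have a common copula (see [5]), but not in general. For example, take $g_0=|z_1-z_2|$ and the uniform distributions on the two diagonals of the unit square.

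When can an inequality of this kind be restored by choosing better marginals? Let $(S,d)$ be a complete separable metric space of scenarios, with at least two points. Let $\mathcal M_1(S)$ be the set of distributions on $S$ with finite first moment, and let $W$ be the 1-Wasserstein metric. Call a 1-Lipschitz function $\psi:S\to R$ an *index*, and let $F_\psi$ be the distribution function of $\psi(\xi)$. Denote by $K(S)$ the infimum of the constants $K$ for which some probability measure $\pi$ on indices satisfies
$$W(F,G)\le K\iint|F_\psi(y)-G_\psi(y)|\,dy\,\pi(d\psi)\qquad\text{for all }F,G\in\mathcal M_1(S). \tag{3}$$
The double integral never exceeds $W(F,G)$. It is a generalized sliced Wasserstein distance in the spirit of [14].

Sliced distances have mostly been studied on balls and on the whole space. With linear indices, (3) fails on $R^s$ for $s\ge2$ [1], and sharp Hölder substitutes are known [3]. Inequality (3) embeds $W$ into $L_1$. Such an embedding is impossible for a square [15], and possible for subsets of trees [9]. We know of no earlier characterization of the sets on which (3) holds.

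The aim of this paper is to give one. For a finite set $E\subset S$, let $\ell(E)$ be the length of its minimum spanning tree, and put
$$\Lambda(S)=\sup\{\ell(E)/\operatorname{diam}E:\ E\subset S,\ 2\le \#E<\infty\}.$$
We prove that **$K(S)$ is finite if and only if $\Lambda(S)$ is finite**, with bounds that do not involve the dimension or the cardinality of $S$.

Sufficiency is the harder part. Its packing and stopping-time arguments follow the tradition of Jones [12] and David and Semmes [6]. The use of components of slabs of a Lipschitz function, and of random cuts through them, is modelled on Cheeger and Kleiner [4], who embed a space itself into $L_1$. Here all measures on the space must be embedded, and the cuts must be arranged as level sets of Lipschitz functions.

## 2 Auxiliary Assertions

### 2.1 Stability

For a signed measure $\mu$ of total mass zero and finite first moment, put
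$$\|\mu\|=\sup\{\mu(f):\operatorname{Lip}f\le1\},\qquad \|\mu\|_\psi=\int|\mu(\psi>y)|\,dy.$$
By Kantorovich duality, (3) says that $\|\mu\|\le K\int\|\mu\|_\psi\,d\pi$.

**Proposition 1.** Let $E$ be a finite metric space. Put $\mu=\sum_e\varepsilon_e(\delta_{e^+}-\delta_{e^-})$, where $e=e^-e^+$ runs over the edges of a minimum spanning tree and the $\varepsilon_e$ are independent uniform signs. Then
$$\mathsf E\|\mu\|\ge\tfrac12\ell(E),\qquad \mathsf E\|\mu\|_\psi\le\sqrt{\ell(E)\operatorname{diam}E}\quad\text{for every index }\psi.$$

**Proof.** Join points at distance at most $t$, and let $\Pi_t$ be the partition into components. The function
$$f_\mu(z)=\tfrac12\int_0^\infty\operatorname{sign}\mu(\Pi_t(z))\,dt$$
is 1-Lipschitz, and $\mu(f_\mu)=\frac12\int\sum_{P\in\Pi_t}|\mu(P)|\,dt$. For $P\ne E$, the number $\mu(P)$ is a nonempty sum of independent signs, so $\mathsf E|\mu(P)|\ge1$. Kruskal's algorithm gives $\int(\#\Pi_t-1)\,dt=\ell(E)$. This proves the first bound.

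Let $N(y)$ count the tree edges cut by $\{\psi>y\}$. Then $\mathsf E|\mu(\psi>y)|\le\sqrt{N(y)}$ and $\int N\le\ell(E)$. Moreover, $N$ is supported in an interval of length $\operatorname{diam}E$. The Cauchy–Schwarz inequality gives the second bound. □

### 2.2 A Graph Containing the Scenarios

In the rest of Section 2, $S$ is finite and $\Lambda(S)\le\Lambda$. The letters $c,C$ denote positive constants depending only on $\Lambda$. Balls are closed, $|\cdot|$ is length, and $x$ denotes a point rather than a decision.

We use the following theorem of Gottlieb [10] (see also [2]). *Every finite metric space has a 2-spanner whose length is at most that of its minimum spanning tree times a function of its doubling constant.* A 2-spanner is a graph on the space whose path metric is at most twice the given metric.

**Proposition 2.** There exist a connected metric graph $\Gamma\supset S$, with path metric $\rho$ and finitely many edges (two of them half-lines), and a continuous *level* function $\tau:\Gamma\to R$, such that

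1. $d/2\le\rho\le4d$ on $S$,
2. $r\le|B(x,r)|\le Cr$ for all $x\in\Gamma$ and $r>0$,
3. $\tau$ is linear with slope $\pm1$ on each edge, an infinite descending path starts at each point, and $\sup_t\operatorname{diam}\tau^{-1}(t)<\infty$,
4. for $x\in S$ and $r>0$, a descending path of length at most $r$ leads from $x$ to a point from which an ascending path reaches the level $\tau(x)+2r$.

**Proof.** *A locally short spanner.* An $r$-separated subset of $S$ of diameter $D$ has at most $1+\Lambda D/r$ points, so $S$ is doubling. Scan the pairs $xy$ by increasing distance, and add $xy$ to a graph $H$ if currently $d_H(x,y)>2d(x,y)$.

Every cycle of $H$ is then more than three times as long as its longest edge. Hence any path of length at most $2|e|$ between the ends of an edge $e$ contains $e$.

We now argue as in [7]. Given $E\subset S$, take a 2-spanner of $(E,d_H)$ from the cited theorem and replace its edges by shortest paths in $H$. The result contains every edge of $H$ with both ends in $E$. Thus
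$$\sum_{e\in H,\ e\subset E}|e|\le C\operatorname{diam}E. \tag{4}$$

*Stems and bridges* (compare the tails of [11]). Process the edges $e$ of $H$ by decreasing length. For each end $x$ of $e$, choose an existing *stem* based within $d$-distance $|e|/10$ of $x$. If there is none, attach at $x$ a new stem, a segment of length $|e|/10$. Join the points of height $|e|/10$ on the two chosen stems by a *bridge* of length $|e|$. Let $\Gamma_0$ consist of $S$, the stems and the bridges.

The bases of stems containing $z$ and $z'$ are at $d$-distance at most $2\rho(z,z')$. The bound $\rho\le4d$ follows by induction on $d(x,y)$. Indeed, each edge $e=uv$ of a shortest $H$-path from $x$ to $y$ satisfies $\rho(u,v)\le(1+\frac2{10}+\frac8{10})|e|$. This proves 1.

For the upper bound in 2 it suffices to consider a ball $B(z,r)$ centred on a stem, at height $h$. Height, extended as a constant along each bridge, is 1-Lipschitz. The stems meeting the ball have bases in one $d$-ball of radius $2r$. We count the stems and bridges meeting the ball as follows.

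- Stems of length at least $r$ have $r$-separated bases. There are at most $C$ of them, and each contributes at most $2r$.
- Shorter stems, and bridges with $|e|\le40r$, contribute at most $Cr$ by (4).
- Longer bridges satisfy $8h\le|e|\le14h$. By (4) there are at most $C$ of them, and each contributes at most $2r$.

*Levels.* Fix $o\in S$, put $\tau=\rho(o,\cdot)$, and subdivide edges at the local maxima of $\tau$. Process the points $w\in S$ by decreasing level. From $w$ draw a descending path $P_w$, possibly trivial, until it meets $o$ or an earlier path. Attach at $w$ a new ascending segment of length $2|P_w|$. Finally, attach an ascending and a descending half-line at $o$. This gives $\Gamma$, and 3 holds.

For $z\in\Gamma_0$, the new segment at $w$ meets $B(z,r)$ in length at most $2|P_w\cap B(z,2r)|$. The paths $P_w$ do not overlap, so 2 holds in $\Gamma$.

If $\tau(x)\le r$, then 4 follows by using the half-line. Otherwise, descend from $x$ by $r$ along the drawn paths. We reach a path $P_w$ with $\tau(w)\ge\tau(x)$ and $|P_w|\ge r$, which gives 4. □

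By assertion 2, $\Gamma$ is doubling and has degrees at most $C$. For $A\ge1$, define the *branching set*
$$W_r^A=\{x:\ \text{there are }u,v\in B(x,Ar)\text{ with }\tau(u)=\tau(v),\ \rho(u,v)\ge r/A\}.$$
A *scale* is a number $2^kr_0$, $k\ge0$, where $r_0>0$ is less than a quarter of the shortest edge length. No constant will depend on $r_0$.

**Proposition 3.**

1. There is $\kappa=\kappa(\Lambda)\ge1$ such that every connected $Z\subset\tau^{-1}[t,t+h]$ has diameter at most $\kappa h$.
2. Summing over scales, $\sum_{r\le R}|W_r^A\cap B(z,R)|\le C_AR$, where $C_A$ depends only on $A$ and $\Lambda$.

**Proof.** 1. Let $R=\operatorname{diam}Z>h$ and $z\in Z$. For $h\le v\le R$, descending paths show that $Z$ is covered by the balls of radius $v$ centred in $B(z,2R)\cap\tau^{-1}(t+h-v)$. Since $Z$ is connected, there are at least $R/(2v)$ such centres. Integration over $v$ gives $\frac R2\log(R/h)\le CR$.

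2\. Take a maximal $10Ar$-separated subset $\{x_1,\dots,x_{k_r}\}$ of $W_r^A\cap B(z,R)$. It suffices to bound $\sum_rk_rr$.

Let the two witnesses for $x_i$ descend simultaneously. For an interval of levels $t$ of length $r/(4A)$, the set $\Sigma_t=\tau^{-1}(t)\cap B(z,3AR)$ then contains two points of $B(x_i,2Ar)$ at distance at least $r/(2A)$. Let $k_r(t)$ count the indices $i$ for which this occurs.

Let $N_t(v)$ be the least number of sets of diameter at most $v$ that cover $\Sigma_t$. In an optimal cover for $v=r/(4A)$, we may merge two sets for each such $i$, and different $i$ involve different sets. Therefore
$$k_r(t)\le N_t(r/(4A))-N_t(5Ar).$$
Telescoping gives $\sum_rk_r(t)\le C_A\#\Sigma_t$. Now integrate over $t$ and use $\int\#\Sigma_t\,dt=|B(z,3AR)|$. □

### 2.3 Decomposition of Lipschitz Functions

Fix a scale $R_0>r_0$ larger than the diameters of all level sets of $\tau$. For a scale $r\le R_0$, consider the *short cores* $[ir,(i+1)r]$ and the *long cores* $[(i-1)r,(i+1)r]$, where $i$ is an integer. The *window* of a core is obtained by extending it by $r$ at both ends.

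A *cell* $Q$ consists of a scale $r_Q$, a core $I_Q$ with window $J_Q$, and a component $Z_Q$ of $\tau^{-1}(J_Q)$. We require its *body* $Y_Q=Z_Q\cap\tau^{-1}(I_Q)$ to be nonempty. Intersections and distances of cells refer to the sets $Z_Q$.

We have $|Z_Q|\ge r_Q$ and $\operatorname{diam}Z_Q\le4\kappa r_Q$. Each point lies in at most nine cells of each scale. Thus a ball of radius $Cr$ meets boundedly many cells of scale $r$. A short cell of scale $r<R_0$ has a unique *parent*: the short cell of scale $2r$ whose core and component contain its own.

Put $A=200\kappa$, and let $M$ be a large integer. Starting at the scale $R_0$ and going down, *mark* a short cell of scale $r$ if at least one of the following holds:

(a) $r\in\{r_0,R_0\}$;

(b) the cell meets $W_r^A$;

(c) it has at least $M$ exposed ancestors strictly below its nearest marked ancestor.

Let $\mathcal Q$ consist of all cells $Q$, short or long, within distance $4\kappa r_Q$ of a marked cell of scale $r_Q$ or $2r_Q$. A short cell of scale $r$ is *exposed* if it is within $8r$ of a member of $\mathcal Q$ of scale $r$. The definition is not circular, since (c) refers only to larger scales.

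For any cell $Q$, put
$$n_Q(t)=\#\{Q'\in\mathcal Q:\ r_{Q'}\le8r_Q,\ \rho(Z_{Q'},Z_Q)\le64r_Q,\ t\in J_{Q'}\}.$$
For all $x$ and $\lambda$,
$$\#\{Q\in\mathcal Q:\ x\in Z_Q,\ n_Q(\tau(x))\le\lambda\}\le\lambda, \tag{5}$$
because a member of this set of largest scale counts all its members.

**Proposition 4.** For a suitable $M=M(\Lambda)$, every cell satisfies $\int n_Q(t)\,dt\le Cr_Q$.

**Proof.** Let $\Theta$ be the supremum, over balls $B(z,R)$, of $R^{-1}\sum r_Q$. Here the sum runs over marked cells of scale at most $R$ that meet the ball. There are finitely many scales of cells, so $\Theta<\infty$. The corresponding suprema for $\mathcal Q$ and for the exposed cells are at most $C\Theta$. It suffices to prove $\Theta\le C$.

Cells of type (a) contribute at most $C$. So do cells of type (b), by Proposition 3, since they lie in $W_r^{A+4\kappa}$.

An unmarked cell of scale $r$ has at most one child over each half of its core. Indeed, the bodies of two such children would both reach the bottom level of that half. Their points at this level would be within $r/A$ of each other, and hence connected inside the children's window. Consequently, the first marked descendants of an unmarked cell have nonoverlapping cores, and their scales sum to at most $r$.

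It follows that marked cells with no marked ancestor of scale at most $R$ contribute at most $C$. Each remaining cell of type (c) is a first marked descendant of at least $M$ unmarked exposed cells of scale at most $R$, all meeting the ball. Hence $\Theta\le C+C\Theta/M$, with $C$ independent of $M$. Take $M\ge2C$. □

Fix $\lambda_0=\lambda_0(\Lambda)\ge1$ such that $|\{n_Q>\lambda_0\}|\le r_Q/4$ for every cell. Let $\mathcal Q_S$ consist of the members of $\mathcal Q$ whose bodies meet $S$. By assertions 3 and 4 of Proposition 2, any body meeting $S$ contains a path $\sigma_Q(t)$, $t\in I_Q$, with $\tau(\sigma_Q(t))=t$. Put
$$U_Q(t)=\mu(Z_Q\cap\{\tau>t\}).$$

**Proposition 5.** There is $\lambda_1=\lambda_1(\Lambda)$ with the following property. If

1. $r_0$ is sufficiently small, depending on $S$,
2. $\lambda\ge\lambda_1$ and $T_Q=\{t\in I_Q:n_Q(t)\le\lambda\}$,

then every $\mu$ of mass zero on $S$ satisfies
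$$\|\mu\|\le C\|\mu\|_\tau+C\sum_{Q\in\mathcal Q_S}\inf_{m\in R}\int_{T_Q}|U_Q(t)-m|\,dt. \tag{6}$$

**Proof.** Let $f$ be 1-Lipschitz on $\Gamma$. If $\tau(x)$ is a multiple of $r$, take the long cell of scale $r$ that is centred at this level and contains $x$. Let $V_r(x)$ be the set of its points of level $\tau(x)$. We construct continuous functions $f_r$ such that

(i) $f_r(x)=\min_{V_r(x)}f$ whenever $\tau(x)$ is a multiple of $r$;

(ii) $f_r$ is a function of $\tau$ on each short body of scale $r$.

On a marked body $Y_Q$, condition (i) prescribes one value at the bottom and, if the top is reached, one value at the top. These differ by at most $Cr$. Interpolate with a derivative that is constant on $\{n_Q\le\lambda_0\}$ and zero elsewhere. If the top is not reached, use a constant function.

On an unmarked body put $f_r=f_{r/2}$. Near such a body, points of equal level are within $r/A$ of each other. Thus $V_r=V_{r/2}$ at its ends, and its points of equal level share a body of scale $r/2$. So (i) and (ii) hold.

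By induction, $\operatorname{Lip}f_r\le C$ and $|f_r-f|\le Cr$.

*Support of the derivative.* We claim that, for short $Q$ of scale $r$ and almost every $x\in Y_Q$,
$$f_r'(x)\ne0\ \Longrightarrow\ n_Q(\tau(x))\le\lambda_1. \tag{7}$$
Put $t=\tau(x)$. Follow the short bodies containing $x$ down the scales, starting with $Q$, to the first marked cell $Q^*$. Let $r^*$ be its scale. Since $f'_r(x)\ne0$, we have $n_{Q^*}(t)\le\lambda_0$. Also, $x\notin W_v^A$ for all scales $v$ with $r^*<v\le r$. We may assume $r^*<r$.

Let $Q'$, of scale $r'$, be counted by $n_Q(t)$. Take $z\in Z_{Q'}$ and put $D=\rho(x,z)\le100\kappa r$. We show that $D\le\max(8r',r^*)$.

Otherwise $|\tau(z)-t|\le4r'\le D/2$. Descending from the higher of $x,z$ gives two points of equal level in $B(x,2D)$, at distance at least $D/2$. Let $v$ be the smaller of $r$ and the least scale not below $D$. Then $r^*<v\le r$ and $x\in W_v^A$, a contradiction.

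Thus the cells $Q'$ with $r'\le8r^*$ are counted by $n_{Q^*}(t)$. If $8r^*<r'\le r$, the cell of scale $r'$ in our chain is exposed. By (c), this happens for at most $M$ scales. Each of these scales, and each of the three scales above $r$, contributes at most $C$ cells. This proves (7).

*Telescoping.* For $r<R_0$, the difference $f_r-f_{2r}$ is bounded by $Cr$ and vanishes outside the marked bodies of scale $2r$. It is constant on each $V_r(x)$, because that set lies either in $V_{2r}(x)$ or in one short body of scale $2r$.

For each long cell $Q$ of scale $r$, choose a $C$-Lipschitz function $H_Q$ supported in $I_Q$, with derivative supported in $\{n_Q\le\lambda_0\}$, that takes this constant value at the centre. Take $H_Q=0$ if the value is zero or the central level is not reached.

Subtract all the functions $H_Q(\tau)1_{Z_Q}$ from $f_r-f_{2r}$. The remainder vanishes at levels that are multiples of $r$, and it is a function of $\tau$ on each short body. If a short body $Y_Q$ meets $S$, write the remainder there as $H_Q(\tau)$ and extend $H_Q$ by zero outside $I_Q$.

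Restriction to $\sigma_Q$ shows that this $H_Q$ is $C$-Lipschitz. Its derivative vanishes almost everywhere off $T_Q$, by (7). Here we use that $n_Q$ is at most the count of the parent, and at most the counts of the two long cells centred at the ends of $I_Q$ that contain $Z_Q$. By the definition of $\mathcal Q$, all nonzero $H_Q$ belong to cells of $\mathcal Q$.

At scale $R_0$ there is only one body over each core, so $f_{R_0}=H_0(\tau)$ with $\operatorname{Lip}H_0\le C$. Therefore
$$f_{r_0}=H_0(\tau)+\sum_{Q\in\mathcal Q_S}H_Q(\tau)1_{Z_Q}\qquad\text{on }S.$$
Since $\int H_Q'=0$, we have $\mu(H_Q(\tau)1_{Z_Q})=\int H_Q'(U_Q-m)\,dt$ for every $m$.

Every index on $S$ extends to a 2-Lipschitz function on $\Gamma$. We thus obtain (6) with the extra term $Cr_0|\mu|(S)$. As $S$ is finite, this term is at most $\|\mu\|/2$ for all $\mu$ once $r_0$ is small. □

### 2.4 A Random Index

Raising a cell slightly reveals the oscillation of $U_Q$. We must do this for all cells at once, and keep them from competing for the same values of the index.

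For $Q\in\mathcal Q$, choose a piecewise linear, 4-Lipschitz function $b_Q:R\to[0,r_Q]$ with the following properties. It equals $r_Q$ on $I_Q$, it vanishes at distance at least $r_Q/2$ from $I_Q$, and its derivative is supported in $\{n_Q\le\lambda_0\}$. Put $\eta=1/(100\lambda_0)$ and
$$\psi=\tau+\sum_{Q\in\mathcal Q}a_Q\,b_Q(\tau)1_{Z_Q}. \tag{8}$$
The coefficients $a_Q$ are independent. Each equals zero with probability $q$ and is otherwise uniform on $(0,\eta)$. The constant $q=q(\Lambda)\in(0,\frac12]$ is chosen below.

By (5), every subsum of the series in (8) is $\frac14$-Lipschitz. In particular, $\frac34\le|\psi'|\le\frac54$, and $\psi$ is strictly monotone on each edge. For any $h>0$, the terms of scale at most $h$ sum to a value in $[0,h/5]$.

Define the *depth* $\delta$ by sums over scales:
$$\zeta_r(x)=\bigl(1-\rho(x,W_r^4)/r\bigr)_+,\qquad\delta_R=\sum_{r\le R}\zeta_r,\qquad\delta=\sum_r\zeta_r.$$
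Only finitely many $\zeta_r$ are nonzero. Define the *rank* of a point by
$$\operatorname{rk}(x)=\#\{x':\ \psi(x')=\psi(x),\ \delta(x')\ge\delta(x)\}.$$

**Proposition 6.** For a suitable $q$, we have $\mathsf E\operatorname{rk}(x)\le C$ for every $x\in\Gamma$.

**Proof.** *A second moment bound.* Proposition 3 gives $\int_{B(z,R)}\delta_R\le CR$. For $r\le R$, take a maximal $r$-separated subset of $\{\zeta_r>0\}\cap B(z,R)$, with $k_r$ points. The balls of radius $r/2$ about these points lie in $W_r^6$, so $\sum_rk_rr\le CR$. Since $\delta_R^2\le2\sum_{r\le R}\zeta_r\delta_r$, it follows that
$$\int_{B(z,R)}(1+\delta_R)^2\le CR. \tag{9}$$

*A local count.* For scales $r\le R_0/2$, put
$$m(r)=\sup\ \mathsf E\sum_{x\in B(z,r),\ \psi(x)=y}(1+\delta_r(x))^2.$$
The supremum is over $z$, $y$ and all fixed values of the coefficients of scales above $2r$. The expectation is over the other coefficients. We prove $m(r)\le C$.

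A ball of radius $r_0$ meets at most $C$ edges, so $m(r_0)\le C$. Let $r\ge2r_0$.

Suppose first that $z\notin W_r^6$. Then $\delta_r=\delta_{r/2}$ on $B(z,r)$. Condition also on the coefficients of scale $2r$, and let $\psi^*$ be (8) without the terms of scale at most $r$. All counted points lie in the now deterministic set
$$\{x\in B(z,r):\ y-r/5\le\psi^*(x)\le y\}.$$
If two points of this set were at distance $D>r/2$, their levels would differ by at most $D/4+r/5\le0.65D$. Descending from the higher one would then give $z\in W_r^6$. So the set lies in a single ball of radius $r/2$, and the expectation is at most $m(r/2)$.

Suppose now that $z\in W_r^6\subset W_{2r}^A$. Then $B(z,r)$ lies in the body of a long cell $Q\in\mathcal Q$ of scale $2r$. On this ball, $a_Q$ only adds the constant $2ra_Q$ to $\psi$. Integration over $a_Q$ and (9) show that the event $a_Q\ne0$ contributes at most
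$$\frac{5/4}{2r\eta}\int_{B(z,r)}(1+\delta_r)^2\le C.$$
On the event $a_Q=0$, cover the ball by balls of radius $r/2$ and use $1+\delta_r\le2(1+\delta_{r/2})$. This contributes at most $qC_1m(r/2)$, where $C_1\ge1$ does not depend on $q$. With $q=1/(2C_1)$,
$$m(r)\le\max\{m(r/2),\ C+\tfrac12m(r/2)\}.$$
Hence $m(r)\le C$.

*The rank.* Fix a power of two $A_1>1+8\kappa$. Points within $A_1r_0$ of $x$ contribute at most $C$ to $\operatorname{rk}(x)$.

For a scale $R\ge A_1r_0$, consider the annulus $R<\rho(x,x')\le2R$. If $\psi(x')=\psi(x)$, then $|\tau(x')-\tau(x)|\le\rho(x,x')/4$. So the annulus can contribute only if $x\in W_R^4$. Let $R$ be the $j$-th smallest such scale. Then $\delta_R(x)\ge j$ and $R\le4R_0$.

Put $r=R/A_1$. The function $\delta-\delta_R$ is $1/R$-Lipschitz. Hence any counted point $x'$ of the annulus satisfies
$$\delta_r(x')\ge j-2-\log_2A_1,\qquad\text{so that}\qquad1+\delta_r(x')\ge cj.$$

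Cover the annulus by $C$ balls of radius $r$ centred in it. No cell of scale at most $2r$ meets both such a ball and $x$. For a given ball, condition on all coefficients except those of the cells of scale at most $2r$ that meet it. This fixes $y=\psi(x)$, so the ball contributes at most $m(r)/(cj)^2$ in expectation. Summation over $j$ completes the proof. □

**Proposition 7.** For small $r_0$, every $\mu$ of mass zero on $S$ satisfies
$$\|\mu\|\le C\|\mu\|_\tau+C\,\mathsf E\|\mu\|_\psi.$$

**Proof.** Put $\Phi(y)=\mu(\psi>y)$ and
$$e(x)=\mathsf E\bigl[\operatorname{rk}(x)^{-2}\,|\Phi(\psi(x))|\bigr].$$
If a level set of $\psi$ is ordered by decreasing depth, its $k$-th point has rank at least $k$. A change of variables therefore gives
$$\int_\Gamma e\le\frac43\sum_{k\ge1}k^{-2}\ \mathsf E\int|\Phi|\le3\,\mathsf E\|\mu\|_\psi. \tag{10}$$

By Proposition 4, choose $\lambda=\lambda(\Lambda)\ge\lambda_1$ such that $|I_Q\setminus T_Q|\le\eta r_Q/32$ for all $Q$. Fix $Q\in\mathcal Q_S$, of scale $r$. We claim that
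$$|U_Q(t)-U_Q(t')|\le C\bigl(e(\sigma_Q(t))+e(\sigma_Q(t'))\bigr) \tag{11}$$
whenever $t,t'\in T_Q$ and $0\le t'-t\le\eta r/4$.

Suppose that a term of (8) with $r_{Q'}>8r$ does not vanish on $Z_Q$. Then $J_Q\subset J_{Q'}$, and hence $Z_Q\subset Z_{Q'}$. So on $Z_Q$ the sum of $\tau$ and all terms of scale above $8r$ has the form $\theta(\tau)$. Both $\theta$ and $\theta+a_Qb_Q$ have slopes in $[\frac34,\frac54]$ on $\tau(Z_Q)$.

Let $\mathcal C$ be the event that $a_{Q'}=0$ for all $Q'\ne Q$ counted by $n_Q(t)$ or $n_Q(t')$. It is independent of $a_Q$ and has probability at least $q^{2\lambda}$.

On $\mathcal C$, consider a term with $Q'\ne Q$ and $r_{Q'}\le8r$ that is nonzero at some $z\in Z_Q$. Then $t\notin J_{Q'}$, so $r_{Q'}\le2|\tau(z)-t|$. All such terms sum to at most $\frac25|\tau(z)-t|$. Consequently, with $y=\theta(t)+a_Qr$,
$$\operatorname{sign}(\psi(z)-y)=\operatorname{sign}(\tau(z)-t)\qquad\text{for all }z\in Z_Q. \tag{12}$$
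The same holds with $t'$ in place of $t$.

Put $\Delta=(\theta(t')-\theta(t))/r\in[0,\eta/2]$, which does not depend on $a_Q$. The event $\mathcal A=\mathcal C\cap\{a_Q>\eta/2\}$ has probability at least $p=q^{2\lambda}/4$. On $\mathcal A$, replace $a_Q$ by $a_Q-\Delta$, and denote the resulting objects by a tilde. Then $\tilde\psi=\psi$ off $Z_Q$, and (12) gives
$$\psi(\sigma_Q(t))=y=\tilde\psi(\sigma_Q(t')),\qquad U_Q(t)-U_Q(t')=\Phi(y)-\tilde\Phi(y).$$

The replacement is a translation within the uniform part of the law of $a_Q$. It therefore maps $\mathsf P|_{\mathcal A}$ to a measure dominated by $\mathsf P$. By Proposition 6 and Markov's inequality, both $\operatorname{rk}(\sigma_Q(t))$ and $\widetilde{\operatorname{rk}}(\sigma_Q(t'))$ are at most $C/p$ on a subset of $\mathcal A$ of probability at least $p/2$. Integration over that subset proves (11).

Divide $I_Q$ into intervals with lengths between $\eta r/16$ and $\eta r/8$. At least half of each interval lies in $T_Q$. Choose in the $i$-th interval a point $t_i\in T_Q$ with
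$$e(\sigma_Q(t_i))\le\frac Cr\int_{T_Q}e\circ\sigma_Q.$$
Apply (11) within each interval and between consecutive points $t_i$. There are at most $C$ intervals, so
$$\int_{T_Q}|U_Q-U_Q(t_1)|\le C\int_{T_Q}e\circ\sigma_Q.$$
By (5), each point lies in at most $\lambda$ of the sets $\sigma_Q(T_Q)$. Sum over $Q$ and apply (6) and (10). □

## 3 Main Results

We normalize indices to vanish at a fixed point $z_0\in S$. They then form a compact metrizable space under pointwise convergence, and $\pi$ is a Borel measure on this space.

**Theorem 1.** There is a function $C:[1,\infty)\to[1,\infty)$ such that, for every complete separable metric space $S$ with at least two points,

1. $K(S)\ge\frac12\sqrt{\Lambda(S)}$,
2. if $\Lambda(S)\le\Lambda<\infty$, then (3) holds for some $\pi$ with $K=C(\Lambda)$.

**Proof.** Assertion 1 follows by applying (3) to the measures of Proposition 1 and taking expectations.

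For finite $S$, assertion 2 follows from Proposition 7: choose $\tau/5$ or $\psi/5$, restricted to $S$, with equal probabilities.

In general, take finite sets $S_k\ni z_0$ increasing to a dense subset of $S$. Extend their random indices to $S$ by McShane's formula, and let $\pi$ be a weak limit point of the resulting laws. For finitely supported $\mu$, the map $\psi\mapsto\|\mu\|_\psi$ is continuous. So (3) holds for distributions supported in any $S_k$. These are dense in $(\mathcal M_1(S),W)$, and both sides of (3) are $W$-continuous. □

**Theorem 2.** Let $S\subset R^s$ be closed, with at least two points and with the $\mathcal L_1$ metric. If

1. $\Lambda(S)\le\Lambda<\infty$,
2. $g_0(x,\cdot)$ is $L$-Lipschitz on $S$ for every $x\in X$,
3. $F\in\mathcal M_1(S)$ and $\varphi(F)$ is finite,

then, with the measure $\pi$ of Theorem 1, every $G\in\mathcal M_1(S)$ satisfies
$$|\varphi(F)-\varphi(G)|\le C(\Lambda)L\iint|F_\psi(y)-G_\psi(y)|\,dy\,\pi(d\psi).$$
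In particular, every random $G\in\mathcal M_1(S)$, such as $F^N$ for an arbitrarily dependent sample, satisfies
$$\mathsf E|\varphi(F)-\varphi(G)|\le C(\Lambda)L\,\sup_\psi\ \mathsf E\int|F_\psi(y)-G_\psi(y)|\,dy. \tag{13}$$
Conversely, suppose that (13) holds on $S$ with a constant $K$ in place of $C(\Lambda)$, for all $F$, all random $G$ and all such $g_0$ with finite $X$. Then $\Lambda(S)\le4K^2$.

**Proof.** The direct part follows from Theorem 1 and $|\varphi(F)-\varphi(G)|\le LW(F,G)$.

For the converse, use the notation of Proposition 1. Let $F$ be uniform on $E$, and let $G=F+\epsilon\mu$ with $\epsilon>0$ small. Let $X$ enumerate the possible values of $\mu$, extend each $f_\mu$ to an index on $S$, and put $g_0(\mu,z)=\mathsf E_Ff_\mu-f_\mu(z)$.

Then $\varphi(F)=0$ and $\varphi(G)\le-\epsilon\mu(f_\mu)$. By the proof of Proposition 1, (13) gives $\ell(E)/2\le K\sqrt{\ell(E)\operatorname{diam}E}$. □

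The dual form of Theorem 1 is a superposition theorem. For continuous functions and finite sums, the corresponding criterion is topological dimension [16].

**Corollary 1.** For $S$ as in Theorem 1, we have $\Lambda(S)<\infty$ if and only if there are $\pi$ and $K<\infty$ such that every 1-Lipschitz $f:S\to R$ has the form
$$f(z)=f(z_0)+\int h_\psi(\psi(z))\,\pi(d\psi),$$
where $h$ is jointly measurable, $h_\psi(0)=0$ and $\operatorname{Lip}h_\psi\le K$.

**Proof.** Such a representation implies (3). Conversely, suppose that (3) holds. The Hahn–Banach theorem in $L_1(\pi\otimes dy)$ gives a function $b$ with $|b|\le K$ such that
$$\mu(f)=\iint b(\psi,y)\,\mu(\psi>y)\,dy\,d\pi$$
for all finitely supported $\mu$ of mass zero. Take $h_\psi(y)=\int_0^yb(\psi,v)\,dv$ and $\mu=\delta_z-\delta_{z_0}$. Theorem 1 completes the proof. □

**Examples.**

1. *Regular curves.* Let $S$ be compact and connected, with $\mathcal H^1(B(z,r))\le c_0r$ for all balls. Let $E\subset S$ be finite, of diameter $D$, and let $z\in E$. If several components of $B(z,2D)$ meet $E$, each has length at least $D$. Connecting $E$ first within and then between these components gives $\ell(E)\le6c_0D$. So (3) holds, however many branches and loops $S$ has.

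2. *The four-corner Cantor set* (see [8]). It has finite length and is bi-Lipschitz to an ultrametric space, so its metric $W$ embeds into $L_1$ by [9]. However, the corners of the $k$-th generation have spanning tree length of order $k$. So (3) fails for every $\pi$.

3. *Grids.* For $S=\{1,\dots,k\}^s$, $k\ge2$, with the $\mathcal L_1$ metric, we obtain $K(S)\ge\frac12\sqrt{k^{s-1}/s}$.

4. *The square root in Theorem 1 is optimal.* For $k$ points at mutual distance one, $\Lambda(S)=k-1$. Let $\psi$ take independent uniform values in $\{0,1\}$. Khintchine's inequality then gives $K(S)\le\sqrt{2k}$.

## 4 Conclusion

The one-dimensional distributions of Lipschitz indices control all Lipschitz stochastic programs, in the sense of (3) and (13), exactly when the spanning tree ratio $\Lambda(S)$ is finite. No regularity in the decision is needed, and no assumption on the tails beyond a finite first moment.

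Two questions remain open. First, the constant $C(\Lambda)$ produced by the proof is very large, and we do not know whether $K(S)$ is always of order $\sqrt{\Lambda(S)}$. Second, $\Lambda(S)<\infty$ is also necessary when $\pi$ must have finite support, but we have not proved that it is sufficient in that case.
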